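# Logarithmically Many Rollouts Are Enough: The Pair Identity and the Optimal Group-Size Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) learns by comparing several answers to one prompt. For right-or-wrong rewards, Bay and Yearick showed that its update is the group's reward standard deviation times a right-minus-wrong contrast. They deduced that a prompt with reward variance $v$ needs about $1/(8\varepsilon v)$ answers before the mean update is within relative error $\varepsilon$ of its large-group limit. This paper extends the identity to arbitrary rewards and finds the best group-size law that any advantage rule can have. The extension, the *pair identity*, describes every symmetric, centered rule whose mean update is always parallel to the policy gradient. For rewards in $[0,1]$, the optimal law has two regimes as $v,\varepsilon\to0$. If the advantages may be no larger than GRPO's in root mean square, $1/(8\varepsilon v)$ is asymptotically optimal. If they may be larger by any fixed factor, however close to one, the requirement falls to $(2/\pi^2)\log(1/\varepsilon)/v$. Both constants are sharp.

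***Keywords*** GRPO · reward normalization · partial credit · group size · minimax bias · RLVR

## 1 Introduction

A language model trained with verifiable rewards answers each prompt several times, and a checker grades the answers. GRPO [1] subtracts the mean grade, divides by the standard deviation, and moves the model toward the answers that come out ahead. With infinitely many answers, the update would be the gradient of the expected reward divided by the true reward standard deviation [2].

A finite group can miss this limit in two ways. Consider a prompt solved one time in twenty. Most groups of eight contain no success, so the mean update is too short. Now let the checker award partial credit. A lone half-correct answer among failures receives the same advantage as a lone perfect one, so the mean update can also point in a different direction.

Bay and Yearick [3] give an exact account of the binary case. If $k$ of $G$ answers are correct, their *group-standard-deviation identity* states that the update is

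$$
g=\sigma\,(\bar s_+-\bar s_-),\qquad \sigma=\frac{\sqrt{k(G-k)}}{G}, \tag{1}
$$

where $\bar s_\pm$ are the mean scores of the correct and incorrect answers. Averaging (1) gives their group-size law $G\approx 1/(8\varepsilon p(1-p))$ at success rate $p$. They leave non-binary rewards open. Their analysis also does not say whether the law is a property of GRPO or of every method that sees only $G$ answers.

> **The lens.** With binary rewards, once two answers are known to disagree, the other $G-2$ answers determine $\sigma$. Each comparison is therefore weighted by a number computed without it. This property keeps the mean update aligned with the gradient, and it can be imposed for any rewards.

**This paper.** Write $R_i$ and $s_i$ for the reward and score of answer $i$, and $J$ for the expected reward. The general form of (1) is

$$
g=\frac1{G(G-1)}\sum_{i<j}W_{ij}\,(R_i-R_j)(s_i-s_j),\qquad \mathbb E[g]=\mathbb E[W_{12}]\,\nabla J, \tag{2}
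$$

where $W_{ij}$ depends only on the rewards outside the pair $\{i,j\}$. The direction of the mean update is exact at every group size. Its length can be controlled through the choice of $W$.

**What the general form gives.** The contributions are:

1. **The pair identity** (§3, Theorem 1). For any set of real rewards, a symmetric, centered rule is always aligned with $\nabla J$ if and only if it has the form (2). Identity (1) is a special case.
2. **Exact accounting for bounded rewards** (§3, Corollary 2). An explicit rule has relative error at most $e^{-GV}$ for every policy with rewards in $[0,1]$ and reward variance $V$.
3. **The range of the old law** (§4, Theorem 2). The law $1/(8\varepsilon v)$ is optimal among all rules whose advantages are no larger than GRPO's in root mean square.
4. **The optimal law** (§§4–6, Theorem 2). With any larger fixed allowance, $(2/\pi^2+o(1))\log(1/\varepsilon)/v$ answers are necessary and sufficient.

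## 2 One Target, Many Rules

**Policies and rewards.** Fix a prompt and a set $\mathcal R\subseteq\mathbb R$ of possible rewards with at least two elements. A *policy* assigns positive probabilities $\pi_\theta(y)$ to finitely many responses, each with a reward $R(y)\in\mathcal R$. It is differentiable in $\theta$, which may have any dimension. Put $J=\mathbb E[R]$, $V=\operatorname{Var}(R)$ and $s=\nabla_\theta\log\pi_\theta(y)$. Then $\mathbb E[s]=0$ and $\mathbb E[Rs]=\nabla J$.

**Advantage rules.** A group consists of $G\ge2$ independent responses. A *rule* is any map $A:\mathcal R^G\to\mathbb R^G$, and its update is

$$
g=\frac1G\sum_i A_i(R_1,\dots,R_G)\,s_i .
$$

The rule is *symmetric* if permuting the rewards permutes the advantages, and *centered* if $\sum_iA_i=0$. Let $\mu$ and $\sigma$ be the group's mean and standard deviation. GRPO uses $A_i=(R_i-\mu)/\sigma$, with $A=0$ when $\sigma=0$. Dr. GRPO [4] uses $A_i=R_i-\mu$. As in [3], the update is on-policy, and clipping and the KL penalty are left out.

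**The budget.** A rule has *budget* $K$ if

$$
\frac1G\sum_iA_i^2\le K^2\qquad\text{for every reward vector.}
$$

GRPO has budget $1$. By Cauchy–Schwarz, the budget limits every sampled step: $\|g\|^2\le K^2\,\frac1G\sum_i\|s_i\|^2$.

**The target.** As $G\to\infty$, the GRPO update tends to $\nabla J/\sqrt V$. For binary rewards this is the gradient of $2\arcsin\sqrt p$ [5, 6]. Call a rule *$(v,\varepsilon)$-faithful* if, for every policy and parameter with $V\ge v$,

$$
\Big\|\,\mathbb E[g]-\frac{\nabla J}{\sqrt V}\Big\|\le\varepsilon\,\Big\|\frac{\nabla J}{\sqrt V}\Big\| .
$$

The requirement covers all such prompts at once, because an error at a single difficulty could be absorbed by the learning rate. When $\mathbb E[g]=\varphi\,\nabla J/\sqrt V$, the scalar $\varphi$ is the *fidelity* of [3].

**A test prompt.** The lower bounds use only the Bernoulli-logit prompt. It has rewards $0$ and $1$, success rate $p=1/(1+e^{-\theta})$, scores $s_i=R_i-p$, and target $\sqrt{p(1-p)}$.

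## 3 The Update Is a Sum over Pairs

Identity (1) implies that GRPO's mean update on binary rewards is parallel to $\nabla J$. The first theorem finds every symmetric, centered rule with this property, on any reward set.

**Theorem 1 (The pair identity).** *For a symmetric, centered rule $A$, the following are equivalent.*

*(a) For every policy, $\mathbb E[g]$ is a scalar multiple of $\nabla J$.*

*(b) There is a symmetric function $W:\mathcal R^{G-2}\to\mathbb R$ such that*

$$
A_i=\frac1{G-1}\sum_{j\ne i}(R_i-R_j)\,W_{ij},\qquad W_{ij}=W\big((R_l)_{l\ne i,j}\big). \tag{3}
$$

*The function $W$ is then unique, and both identities in (2) hold.*

*Proof.* Assume (b). Collecting the two terms that belong to each pair gives the first identity in (2). The weight $W_{ij}$ is independent of responses $i$ and $j$, and $\mathbb E[(R_i-R_j)(s_i-s_j)]=2\nabla J$. This gives the second identity, and hence (a).

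Assume (a), and fix a finite $S\subseteq\mathcal R$ with $|S|\ge2$. In variables $X=(X_r)_{r\in S}$, define the homogeneous polynomials

$$
\psi_r=\sum_{r_2,\dots,r_G\in S}A_1(r,r_2,\dots,r_G)X_{r_2}\cdots X_{r_G},\qquad T=\sum_rX_r,\qquad U=\sum_r rX_r .
$$

Take the softmax policy with one response for each $r\in S$ and probability vector $X$. Its scores are $s_i=e_{R_i}-X$. Symmetry and centering give $(\mathbb E[g])_r=X_r\psi_r$, while $(\nabla J)_r=X_r(r-U)$.

By (a), $\psi_r=\lambda\,(r-U)$ on the open simplex, with $\lambda$ independent of $r$. For distinct $r,r'$ we have $\lambda=(\psi_r-\psi_{r'})/(r-r')$, so $\lambda$ extends to a homogeneous polynomial of degree $G-1$. By homogeneity,

$$
T\psi_r=\lambda\,(rT-U)
$$

holds on the positive orthant, and therefore identically. The linear form $T$ is prime and does not divide $rT-U$, because $|S|\ge2$. Thus $\lambda=T\omega$ with $\omega$ homogeneous of degree $G-2$, and

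$$
\psi_r=\omega\sum_{r_2}(r-r_2)X_{r_2}. \tag{4}
$$

There is a unique symmetric $W$ on $S^{G-2}$ with $\omega=\sum W(r_3,\dots,r_G)X_{r_3}\cdots X_{r_G}$. Comparing coefficients in (4), symmetrized over $r_2,\dots,r_G$, gives (3) on $S^G$.

Conversely, (3) implies (4), which determines $\omega$. So $W$ is unique on each $S^{G-2}$. The functions obtained from different sets $S$ therefore agree and define $W$ on $\mathcal R^{G-2}$. ∎

Call (3) a *pair rule*. On a binary group with $0<k<G$ successes, only the $k(G-k)$ right–wrong pairs contribute. Each leaves $k-1$ successes outside, so all have the same weight $W^{(k-1)}$, and (2) becomes

$$
g=\frac{k(G-k)}{G(G-1)}\,W^{(k-1)}\,(\bar s_+-\bar s_-).
$$

GRPO is the choice $W^{(k-1)}=(G-1)/\sqrt{k(G-k)}$, which returns (1). Dr. GRPO is the constant $W=(G-1)/G$.

**Corollary 1 (Where GRPO stops being aligned).** *If $|\mathcal R|\ge3$, then for every $G\ge2$ there is a policy for which GRPO's mean update is not a multiple of $\nabla J$.*

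*Proof.* Take rewards $r_0<r_1<r_2$. A pair rule has $A_1(r,r_0,\dots,r_0)=(r-r_0)W(r_0,\dots,r_0)$. GRPO gives $\sqrt{G-1}$ at both $r=r_1$ and $r=r_2$, so it is not a pair rule. ∎

By (2), approaching the target means choosing $W$ with mean close to $1/\sqrt V$. For rewards in $[0,1]$ this can be done by counting disagreements.

Let $G=2n+2$ and fix numbers $w_0,\dots,w_n\ge0$. Match the $2n$ rewards outside a pair uniformly at random. Mark each matched couple $\{l,l'\}$ independently with probability $(R_l-R_{l'})^2$, and let $N$ be the number of marks. The *disagreement rule* with weights $w$ is the pair rule with

$$
W=\sqrt2\;\mathbb E[\,w_N\mid\text{rewards}\,].
$$

Throughout, write

$$
b_{k,n}(x)=\binom nkx^k(1-x)^{n-k},\qquad \Lambda_k=\sqrt{\frac{n+1}{k+1}} .
$$

**Proposition 1 (Exact fidelity and budget).** *Let $\mathcal R\subseteq[0,1]$. For every policy with $V>0$, the disagreement rule satisfies $\mathbb E[g]=\varphi\,\nabla J/\sqrt V$, where*

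$$
\varphi=\sqrt x\,P(x),\qquad x=2V\le\tfrac12,\qquad P=\sum_{k=0}^nw_kb_{k,n}.
$$

*If $w_k\le\kappa\Lambda_k$ for all $k$, the rule has budget $\kappa\sqrt{G/(G-1)}$.*

*Proof.* Disjoint couples are independent and $\mathbb E(R_l-R_{l'})^2=2V$. So $N\sim\mathrm{Binomial}(n,x)$, and the formula for $\varphi$ follows from (2).

For the budget, fix all $G$ rewards, and let $N_{ij}$ be the count that defines $W_{ij}$. By Jensen's inequality, $W_{ij}^2\le\kappa^2G\,\mathbb E[1/(N_{ij}+1)]$.

Now match and mark the whole group. If any couple is marked, divide one unit equally among the marked couples. The couple $\{i,j\}$ is matched and marked with probability $(R_i-R_j)^2/(G-1)$, and its share is then distributed as $1/(N_{ij}+1)$. The expected shares sum to at most one. With $\phi_{ij}=(R_i-R_j)W_{ij}$, this gives

$$
\sum_{i<j}\phi_{ij}^2\le\kappa^2G(G-1).
$$

Since $A$ is centered, $\sum_{i<j}(A_i-A_j)^2=G\sum_iA_i^2$. Therefore

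$$
(G-1)\sum_iA_i^2=\sum_{i<j}\phi_{ij}(A_i-A_j)\le\kappa\sqrt{G(G-1)}\,\Big(G\sum_iA_i^2\Big)^{1/2},
$$

which rearranges to $\frac1G\sum_iA_i^2\le\kappa^2G/(G-1)$. ∎

The reward distribution now enters only through its variance. A first choice of weights comes from Zheng [7], who derived them for the binary-reward gradient $p^{-1/2}\nabla p$:

$$
\gamma_{k,n}=\frac{\Gamma(n+\frac32)\,\Gamma(k+1)}{\Gamma(n+1)\,\Gamma(k+\frac32)}=\frac{\beta_k}{\beta_n}\Lambda_k,\qquad \beta_k=\frac{\sqrt{k+1}\;\Gamma(k+1)}{\Gamma(k+\frac32)} .
$$

Here $\beta_{k+1}/\beta_k=\sqrt{(k+1)(k+2)}/(k+\frac32)<1$. By Stirling's formula, $\beta_k$ decreases from $\beta_0=2/\sqrt\pi$ to $1$.

**Corollary 2 (A closed form).** *The disagreement rule with $w_k=\gamma_{k,n}$ has budget $\frac2{\sqrt\pi}\sqrt{G/(G-1)}$ and fidelity*

$$
\varphi=\frac{\int_0^xt^{-1/2}(1-t)^n\,dt}{\int_0^1t^{-1/2}(1-t)^n\,dt},\qquad 0\le1-\varphi\le(1-x)^{n+1}\le e^{-GV}. \tag{5}
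$$

*It is $(v,\varepsilon)$-faithful for every even $G\ge\log(1/\varepsilon)/v$.*

*Proof.* The budget follows from Proposition 1. For $0\le x\le1$,

$$
\sqrt x\,P(x)=\sum_{k=0}^n\frac{\Gamma(n+\frac32)}{\Gamma(k+\frac32)\,(n-k)!}\,x^{k+1/2}(1-x)^{n-k}.
$$

The derivative telescopes to a constant times $x^{-1/2}(1-x)^n$, and the values at $0$ and $1$ are $0$ and $1$. This proves the formula. In the integral over $[x,1]$, substitute $t=x+(1-x)t'$ and use $t\ge t'$ to obtain the bound. ∎

Table 1 shows the effect at ordinary group sizes.

| Success rate $p$ | 0.5 | 0.3 | 0.1 | 0.05 |
|---|---|---|---|---|
| GRPO, exact requirement [3] | 51 | 61 | 144 | 273 |
| Corollary 2, from $(1-2V)^{G/2}\le0.01$ | 14 | 18 | 48 | 94 |

**Table 1.** Group sizes for 99% fidelity. The second row has budget below $1.18$ and holds for all rewards in $[0,1]$ with $V\ge p(1-p)$.

## 4 How Many Samples Any Rule Needs

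Let $G_K^\star(v,\varepsilon)$ be the least $G$ for which some rule with budget $K$ is $(v,\varepsilon)$-faithful. The minimum is over all rules, whether or not they are symmetric or centered.

**Theorem 2 (The optimal group-size law).** *Let $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$ and fix $K\ge1$. As $v\to0$ and $\varepsilon\to0$, at any relative rate,*

$$
G_K^\star(v,\varepsilon)=(1+o(1))\times
\begin{cases}
\dfrac1{8\,\varepsilon\,v}, & K=1,\\[2ex]
\dfrac2{\pi^2}\,\dfrac{\log(1/\varepsilon)}{v}, & K>1.
\end{cases}
$$

*In both cases the rate is attained by a disagreement rule with positive weights.*

> **The optimal group-size law.** GRPO sits at a threshold. At its budget, no rule improves on the $1/\varepsilon$ law. One percent more budget makes the law logarithmic, and no further fixed increase changes the leading term.

The case $K=1$ is proved here. The case $K>1$ follows from Propositions 2 and 3 below.

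*Proof for $K=1$.* Let $Y\ge0$ have mean $1$. Since $|(1+\sqrt y)^{-2}-\frac14|\le|y-1|$ for $y\ge0$,

$$
1-\mathbb E\sqrt Y=\tfrac12\mathbb E(\sqrt Y-1)^2=\tfrac18\operatorname{Var}Y+O\big(\mathbb E|Y-1|^3\big). \tag{6}
$$

A binomial variable with variance $\Sigma\ge1$ has fourth central moment at most $4\Sigma^2$. Its third absolute central moment is therefore $O(\Sigma^{3/2})$.

*Lower bound.* Use the test prompt with $p\le\frac12$ and $p(1-p)=v$. By Cauchy–Schwarz, $g\le\sqrt{vY}$, where

$$
Y=\frac1{Gv}\sum_i(R_i-p)^2=1+\frac{(1-2p)(k-Gp)}{Gv}.
$$

A faithful rule thus has $\varepsilon\ge1-\mathbb E\sqrt Y$. When $k=0$ we have $Y=p/(1-p)=o(1)$, so the first equality in (6) gives $\varepsilon\ge(\frac12-o(1))(1-p)^G$. This forces $Gv\to\infty$. The second equality then gives $\varepsilon\ge(1-o(1))/(8Gv)$.

*Upper bound.* Take $w_k=\sqrt{1-1/G}\,\Lambda_k$, which has budget $1$. Let $N'\sim\mathrm{Binomial}(n+1,2V)$, whose mean is $GV$. From $\mathbb E\sqrt{N'}=GV\,\mathbb E(N+1)^{-1/2}$ we get

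$$
\varphi=\sqrt{1-1/G}\;\mathbb E\sqrt{N'/(GV)}.
$$

By (6), uniformly over $V\ge v$ and for $Gv\ge2$,

$$
0\le1-\varphi\le\frac1G+\frac1{8Gv}+O\big((Gv)^{-3/2}\big).
$$

Since $v\to0$, an even $G=(1+o(1))/(8\varepsilon v)$ makes this at most $\varepsilon$. ∎

## 5 What No Rule Can Beat

On the test prompt, the fidelity of any rule tends to $0$ as $p\to0$, and it must be near $1$ once $p(1-p)\ge v$. The budget limits how quickly it can settle, because it bounds the growth of the fidelity in the complex plane.

Both this section and the next use the function

$$
\zeta(z)=z\arctan\frac1z=\frac z{2i}\big(\log(z+i)-\log(z-i)\big),\qquad \operatorname{Re}z>0,
$$

with principal logarithms. For real $t\ne\pm1$ its boundary values are

$$
\zeta(it)=\frac t2\log\Big|\frac{1+t}{1-t}\Big|+\frac{i\pi t}2\,\mathbf 1\{|t|<1\}. \tag{7}
$$

Near $\pm i$ it equals $-\frac12\log(z\mp i)+O(1)$, and at infinity it equals $1+O(|z|^{-2})$. Hence $\operatorname{Im}\zeta$ is bounded. For $|t|>1$, the value $\zeta(it)=\sum_{j\ge0}t^{-2j}/(2j+1)$ decreases to $1$ as $|t|$ grows.

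From now on, $L=\log(1/\varepsilon)$.

**Proposition 2 (Lower bound).** *For fixed $K$, as $v,\varepsilon\to0$, $\liminf\, vG_K^\star/L\ge2/\pi^2$.*

*Proof.* On the test prompt, the mean update of a rule is the polynomial

$$
Q(p)=\sum_{r\in\{0,1\}^G}p^{|r|}(1-p)^{G-|r|}\,\frac1G\sum_iA_i(r)(r_i-p),
$$

where $|r|=\sum_ir_i$. It vanishes at $0$ and $1$. So the fidelity

$$
f(u)=\frac{Q(\sin^2u)}{\sin u\cos u}
$$

is an entire function of $u$, and $f(0)=0$.

For complex $p$, put $\rho=|p|+|1-p|$ and $\tilde p=|p|/\rho$. Then $|r_i-p|=\rho\,|r_i-\tilde p|$. Take absolute values in $Q$ and apply Cauchy–Schwarz under independent $\mathrm{Bernoulli}(\tilde p)$ rewards:

$$
|Q(p)|\le K\rho^{G+1}\sqrt{\tilde p(1-\tilde p)}=K\rho^G\sqrt{|p(1-p)|}.
$$

At $p=\sin^2u$ we have $\rho=\cosh(2\operatorname{Im}u)$, and so

$$
|f(u)|\le K\,e^{2G(\operatorname{Im}u)^2}. \tag{8}
$$

Let $a\in(0,\pi/4]$ satisfy $\sin a\cos a=\sqrt v$, so that $a^2\sim v$. A faithful rule has $|f-1|\le\varepsilon$ on $[a,\frac\pi2-a]$.

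Fix $\tau>0$ and note that $0<\zeta(\tau)<1$. Define

$$
u(z)=a\,\frac{\zeta(z)-\zeta(\tau)}{1-\zeta(\tau)},\qquad h(z)=\frac{f(u(z))-1}{K+1}.
$$

By (8), $h$ is bounded and analytic in the right half-plane. Also $|h(\tau)|=1/(K+1)$.

For $|t|>1$ the point $u(it)$ is real. For $|t|\ge1+\tau$ it lies in $[a,C_\tau a]$, with $C_\tau$ depending only on $\tau$. This interval is contained in $[a,\frac\pi2-a]$ once $v$ is small. With (7) and (8), this gives

$$
\log|h(it)|\le
\begin{cases}
\dfrac{\pi^2Ga^2t^2}{2(1-\zeta(\tau))^2}, & |t|<1,\\[1.5ex]
0, & 1<|t|<1+\tau,\\
-L, & |t|\ge1+\tau.
\end{cases}
$$

A bounded analytic function in the right half-plane satisfies $\log|h(\tau)|\le\frac1\pi\int_{\mathbb R}\frac{\tau}{\tau^2+t^2}\log|h(it)|\,dt$ [8, Ch. II]. Using $t^2/(\tau^2+t^2)\le1$, we obtain

$$
\frac{2L}\pi\arctan\frac\tau{1+\tau}\le\log(K+1)+\frac{\pi\tau\,Ga^2}{(1-\zeta(\tau))^2}. \tag{9}
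$$

Divide by $L$ and let $v,\varepsilon\to0$:

$$
\liminf\frac{vG_K^\star}{L}\ge\frac{2(1-\zeta(\tau))^2}{\pi^2\tau}\arctan\frac\tau{1+\tau}.
$$

The right side tends to $2/\pi^2$ as $\tau\to0$. ∎

The budget enters (9) only through $\log(K+1)$. The bound therefore persists for budgets that grow like $\varepsilon^{-o(1)}$.

## 6 A Rule That Meets the Bound

Corollary 2 has leading constant $1$, so a factor $\pi^2/2$ remains. In the angle $u$ defined by $x=\sin^2u$, its fidelity is a smoothed square wave. The optimal rule smooths the same wave with a kernel supported in a short interval, and then truncates the Fourier series.

Two lemmas prepare the construction. The first bounds the weights that one frequency requires. For odd $m\ge1$, let $S_m$ be the polynomial of degree $(m-1)/2$ with $S_m(\sin^2u)=\sin(mu)/\sin u$. Write $[P]_k$ for the coefficient of $b_{k,n}$ in a polynomial $P$ of degree at most $n$.

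**Lemma 1 (The cost of a frequency).** *Fix $0<\eta\le\frac12$ and put $c_\eta=1/\big(8(1-\eta)(1-\eta^2)\big)$. For odd $m\le\eta n$, with $\xi=m/\sqrt n$,*

$$
\big|[S_m]_k\big|\le C_\eta\,(1+\xi)\,e^{c_\eta\xi^2}\Lambda_k\qquad(0\le k\le n),
$$

*where $C_\eta$ depends only on $\eta$.*

*Proof.* Put $n'=(1-\eta)n$, so that $m/(2n')\le\eta$. Since $\operatorname{artanh}t\le t/(1-\eta^2)$ on $[0,\eta]$,

$$
\sup_{y\ge0}\,(my-n'\log\cosh2y)=n'\int_0^{m/(2n')}\operatorname{artanh}t\,dt\le c_\eta\xi^2 .
$$

Together with $|\sin mu|\le e^{m|\operatorname{Im}u|}$, this gives, for every complex $x\ne0$,

$$
|S_m(x)|\le e^{c_\eta\xi^2}\,|x|^{-1/2}\,(|x|+|1-x|)^{n'}. \tag{10}
$$

The cases $k=0$ and $k=n$ follow from $S_m(0)=m$ and $|S_m(1)|=1$. For $0<k<n$, put $p=k/n$, $D(t)=1-p+pe^{it}$ and $x(t)=pe^{it}/D(t)$, where $|t|<\pi$. Then

$$
D(t)^nS_m(x(t))=\sum_j[S_m]_j\,b_{j,n}(p)\,e^{ijt}.
$$

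Moreover $|x(t)|\ge p$, $|x(t)|+|1-x(t)|=1/|D(t)|$, and $|D(t)|^2\le e^{-4p(1-p)t^2/\pi^2}$. Extracting the $k$th Fourier coefficient and using (10),

$$
\big|[S_m]_k\big|\,b_{k,n}(p)\le\frac{e^{c_\eta\xi^2}}{2\pi\sqrt p}\int_{-\pi}^{\pi}|D(t)|^{\eta n}dt\le\frac{C\,e^{c_\eta\xi^2}}{\sqrt p\,\sqrt{\eta np(1-p)}} .
$$

By Stirling's formula, $b_{k,n}(k/n)$ is at least an absolute constant times $(np(1-p))^{-1/2}$. Finally, $p^{-1/2}\le\sqrt2\,\Lambda_k$. ∎

The second lemma supplies a Fourier transform that decays fast enough to pay this cost. Its zeros are placed by discretizing a density, a standard device in the theory of Beurling–Malliavin multipliers [9, Ch. X]. The density comes from the same function $\zeta$ that gave the lower bound.

**Lemma 2 (The kernel).** *For every $L\ge1$ there is an even entire function $\Psi_L$, real on $\mathbb R$ and with $\Psi_L(0)=1$, such that:*

*(i) $\Psi_L$ has exponential type at most $\frac4\pi\sqrt L$;*

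*(ii) $|\Psi_L(\xi)|\le C(1+\xi^2)^2e^{-\min(\xi^2,L)}$ for real $\xi$, with $C$ absolute;*

*(iii) $\Psi_L(\xi)\to e^{-\xi^2}$ locally uniformly in $\mathbb C$ as $L\to\infty$.*

*Proof.* Let

$$
\varrho(t)=\frac4{\pi^2}\operatorname{Re}\zeta(it)=\frac{2t}{\pi^2}\log\Big|\frac{1+t}{1-t}\Big| .
$$

This even function is positive for $t\neq0$. It is $O(t^2)$ at $0$, has logarithmic singularities at $\pm1$, and tends to $4/\pi^2$ at infinity. We first show that, for $y>0$,

$$
\int_0^\infty\frac{\varrho(t)}{t^2}\,dt=1,\qquad\int_0^\infty\log\Big|1-\frac{y^2}{t^2}\Big|\,\varrho(t)\,dt=-\min(y^2,1). \tag{11}
$$

Substituting $t\mapsto1/t$ on $(1,\infty)$ and expanding the logarithm turns the first integral into $\frac8{\pi^2}\sum_{j\ge0}(2j+1)^{-2}=1$.

For the second, note that $\frac4{\pi^2}(\zeta(-iz)-1)$ belongs to the Hardy space $H^2$ of the upper half-plane. On the real line, its imaginary part is therefore the Hilbert transform $\mathcal H$ of its real part $\varrho_0=\varrho-4/\pi^2$ [8, Ch. III]. By (7), $\mathcal H\varrho_0(t)=-\frac2\pi t\,\mathbf 1\{|t|<1\}$. The operator $\mathcal H$ is skew-adjoint on $L^2$, and $\pi\mathcal H\mathbf 1_{[0,y]}(t)=-\log|1-y/t|$. Hence

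$$
-\min(y^2,1)=\pi\int_0^y\mathcal H\varrho_0=\int_{\mathbb R}\varrho_0(t)\log\Big|1-\frac yt\Big|\,dt=\int_0^\infty\varrho_0(t)\log\Big|1-\frac{y^2}{t^2}\Big|\,dt .
$$

Since $\int_0^\infty\log|1-y^2/t^2|\,dt=0$, this proves (11).

Now let $d\nu=L\varrho\,dt$ on $[0,\infty)$. Define $t_j$ by $\nu([0,t_j])=j$, and set

$$
\Psi_L(\xi)=\prod_{j\ge1}\Big(1-\frac{\xi^2}{Lt_j^2}\Big).
$$

The product converges because $\sum_{j\ge1}t_j^{-2}\le\int t^{-2}d\nu=L$.

*(i)* The function $\log(1+|z|^2/t^2)$ decreases in $t$, and $\int_0^\infty\log(1+t^{-2})\,dt=\pi$. So, as $|z|\to\infty$,

$$
\log|\Psi_L(\sqrt L\,z)|\le\int\log\Big(1+\frac{|z|^2}{t^2}\Big)d\nu(t)=\Big(\frac{4L}\pi+o(1)\Big)|z| .
$$

*(ii)* Let $y=\xi/\sqrt L>0$ and $\ell(t)=\log|1-y^2/t^2|$. Let $I=[t_l,t_{l+1})$ be the cell containing $y$. The function $\ell$ decreases on $(0,y)$ and increases on $(y,\infty)$. Bound $\ell(t_j)$ by its $\nu$-average over the cell to the left of $t_j$ when $j\le l$, and over the cell to the right when $j>l$. With (11),

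$$
\log|\Psi_L(\xi)|\le-\min(\xi^2,L)-\int_I\ell\,d\nu .
$$

We have $\nu(I)=1$, and $e^{\ell}\ge\frac34$ outside $[y/2,2y]$. Jensen's inequality gives

$$
\exp\Big(-\frac12\int_I\ell\,d\nu\Big)\le\int_Ie^{-\ell/2}d\nu\le2+Ly\int_{1/2}^2|1-t^{-2}|^{-1/2}\varrho(yt)\,dt .
$$

The norm of $\varrho(y\,\cdot)$ in $L^3[\frac12,2]$ is at most $C\min(y^2,1)\le Cy$. By Hölder's inequality with exponents $\frac32$ and $3$, the right side is at most $2+CLy^2=2+C\xi^2$. This proves (ii).

*(iii)* As $L\to\infty$ we have $t_1\to0$. Also $1=\nu([0,t_1])\le CLt_1^3$, so $Lt_1^2\to\infty$. Moreover,

$$
\int_{t_1}^\infty\frac{\varrho(t)}{t^2}\,dt\le\sum_{j\ge1}\frac1{Lt_j^2}\le1 .
$$

The numbers $1/(Lt_j^2)$ thus have maximum tending to $0$ and sum tending to $1$, which gives (iii). ∎

**Proposition 3 (Upper bound).** *Fix $K>1$. As $v,\varepsilon\to0$, there are $(v,\varepsilon)$-faithful disagreement rules with positive weights, budget $K$, and $G\le(2/\pi^2+o(1))L/v$.*

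*Proof.* Fix $0<\eta\le\frac12$, and put

$$
c=(1+\eta)c_\eta,\qquad n=\Big\lceil(1+\eta)\frac{8c}{\pi^2}\,\frac Lv\Big\rceil,\qquad G=2n+2 .
$$

Since $c\to\frac18$ as $\eta\to0$, it is enough to construct a rule of this size for all sufficiently small $v$ and $\varepsilon$.

Choose $k_0\ge1$ with $\beta_{k_0}<K$. Then fix $\alpha>0$ with

$$
\alpha<\eta/3,\qquad 8\alpha c<1,\qquad 2\alpha k_0\beta_0^2\le1 .
$$

Constants below may depend on $\eta$ and $\alpha$. Sums over $m$ run over positive odd integers, and $\xi_m=m/\sqrt n$.

*Step 1: a reference rule strictly inside the budget.* Let $d=\lfloor\alpha n\rfloor$, so that $\frac\alpha2(n+1)\le d+1\le2\alpha n$ for large $n$. Let $P_d=\sum_j\gamma_{j,d}b_{j,d}$, and let $w_k^0=[P_d]_k$ be its coefficients in degree $n$. We claim that

$$
\sqrt{\alpha/2}\;\Lambda_k\le w_k^0\le\beta_{k_0}\Lambda_k\qquad(0\le k\le n). \tag{12}
$$

Sample $d$ items without replacement from $n$ items of which $k$ are marked, and let $H$ count the marked items drawn. Then $w_k^0=\mathbb E\,\gamma_{H,d}$. Since $H\le k$ and $\gamma_{j,d}\ge\sqrt{(d+1)/(j+1)}$, the lower bound follows.

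For $k<k_0$, we have $w_k^0\le\beta_0\sqrt{d+1}\le\Lambda_k$ by the choice of $\alpha$.

For $k\ge k_0$, use the bound in (5), which was proved for all $x\in[0,1]$. It shows that $P_d$ is the degree-$d$ Taylor polynomial of $x^{-1/2}$ at $1$. So $P_n-P_d$ is a positive combination of powers $(1-x)^j$ with $j\le n$, each of which has nonnegative coefficients in the basis $b_{k,n}$. Hence $w_k^0\le\gamma_{k,n}\le\beta_{k_0}\Lambda_k$, and (12) holds.

*Step 2: the Fourier series of the reference rule.* Let $\mathrm{sq}(u)=\operatorname{sgn}\sin u$. For an even, integrable, compactly supported $\chi$, put $\hat\chi(m)=\int\chi(u)e^{imu}du$. The continuous function $\chi*\mathrm{sq}$ has Fourier series

$$
\sum_m\frac4{\pi m}\,\hat\chi(m)\sin mu, \tag{13}
$$

and equals it whenever the coefficients are summable.

Let $\chi_0$ be the probability density proportional to $\cos^{2d+1}u$ on $[-\frac\pi2,\frac\pi2]$, and put $\Phi_0(\xi)=\hat\chi_0(\sqrt n\,\xi)$. For $0\le u\le\frac\pi2$, (5) gives

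$$
\sin u\,P_d(\sin^2u)=2\int_0^u\chi_0=(\chi_0*\mathrm{sq})(u).
$$

Expanding $\cos^{2d+1}$ shows that $\hat\chi_0(2l+1)$ is proportional to $\binom{2d+1}{d-l}$ for $0\le l\le d$ and vanishes for $l>d$. Therefore

$$
P_d=\sum_{m\le2d+1}\frac4{\pi m}\Phi_0(\xi_m)S_m .
$$

For $m=2l+1\le2d+1$, the bound $\hat\chi_0(1)\le1$ also gives

$$
0\le\Phi_0(\xi_m)\le\prod_{j=1}^l\frac{d+1-j}{d+1+j}\le\exp\Big(-\frac{m^2-1}{4(d+1)}\Big)\le2e^{-c\xi_m^2}. \tag{14}
$$

Finally, $\cos^{2d+1}(t/\sqrt n)\to e^{-\alpha t^2}$, and for large $n$ it is at most $e^{-\alpha t^2/2}$ on $|t|\le\frac\pi2\sqrt n$. By dominated convergence, $\Phi_0(\xi)\to e^{-\xi^2/(4\alpha)}$ locally uniformly in $\mathbb C$.

*Step 3: a shorter kernel with the same limit.* Put $c'=\frac1{4\alpha}-c>0$ and $q=\lceil L^{1/4}\rceil$, and take $L$ large enough that $q\ge6$. With $\operatorname{sinc}z=\sin z/z$, define

$$
\Phi(\xi)=\Psi_L(\sqrt c\,\xi)\,\operatorname{sinc}^q\!\big(\xi\sqrt{6c'/q}\big).
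$$

The second factor tends to $e^{-c'\xi^2}$. By Lemma 2, $\Phi(\xi)\to e^{-\xi^2/(4\alpha)}$ locally uniformly in $\mathbb C$, and $\Phi$ is square integrable on $\mathbb R$. For large $L$, the choice of $n$ bounds its exponential type by

$$
\frac4\pi\sqrt{cL}+\sqrt{6c'q}\le\sqrt{2vn}.
$$

By the Paley–Wiener theorem, $\Phi(\xi)=\hat\chi(\sqrt n\,\xi)$ for a real, even, square-integrable $\chi$ supported in $[-\sqrt{2v},\sqrt{2v}]$. Its integral is $\Phi(0)=1$.

Put $M=\sqrt{nL/c}$. Since $M/n=O(\sqrt v)$, eventually both $M$ and $2d+1$ are at most $\eta n$. Define

$$
P=\sum_{m\le M}\frac4{\pi m}\Phi(\xi_m)S_m,\qquad w_k=[P]_k .
$$

*Step 4: fidelity.* Let $x=\sin^2u\in[2v,\frac12]$ with $0<u\le\frac\pi4$. Then $u\ge\sqrt{2v}$, so $(\chi*\mathrm{sq})(u)=1$.

For $m>M$ we have $c\xi_m^2>L$. Lemma 2(ii) and six of the sinc factors give $|\Phi(\xi_m)|\le Cq^3e^{-L}\xi_m^{-2}$. By (13),

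$$
|\sqrt x\,P(x)-1|\le Cq^3e^{-L}\sum_{m>M}\frac n{m^3}\le C\,\frac{q^3}L\,e^{-L}.
$$

Since $q^3/L\to0$, this is eventually at most $\varepsilon$.

*Step 5: positivity and budget.* Put $\Delta_m=\Phi(\xi_m)\mathbf 1\{m\le M\}-\Phi_0(\xi_m)$. By Lemma 1,

$$
\max_k\frac{|w_k-w_k^0|}{\Lambda_k}\le\frac C{\sqrt n}\sum_{m\le\eta n}\frac{|\Delta_m|}{\xi_m}\,(1+\xi_m)\,e^{c_\eta\xi_m^2}. \tag{15}
$$

Fix $B\ge1$. The entire function $\Phi-\Phi_0$ vanishes at $0$ and tends to $0$ locally uniformly. By the maximum principle, $(\Phi-\Phi_0)/\xi$ also tends to $0$ locally uniformly. At most $B\sqrt n$ terms have $\xi_m\le B$, and eventually all of them have $m\le M$. Their contribution to (15) is therefore $o(1)$.

For the other terms, Lemma 2(ii) and (14) give $|\Delta_m|\le C(1+\xi_m^2)^2e^{-c\xi_m^2}$. Since $c>c_\eta$, they contribute at most

$$
\frac{C}{\sqrt n}\sum_{\xi_m>B}\xi_m^{-2}\le \frac CB,
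$$

with $C$ independent of $B$. As $B$ is arbitrary, the left side of (15) tends to $0$.

By (12), eventually $0<w_k\le(\beta_{k_0}+o(1))\Lambda_k$ for all $k$. Since $\beta_{k_0}<K$ and $G\to\infty$, Proposition 1 shows that the rule has budget $K$. By the same proposition and Step 4, it is faithful. ∎

This completes the proof of Theorem 2.

## 7 Related Work

**Finite groups with binary rewards.** Identity (1), the notion of fidelity and the $1/(8\varepsilon v)$ law for GRPO are due to Bay and Yearick [3]. Davis and Recht [5] show that binary advantage rules multiply $\nabla p$ by a polynomial in Bernstein form, and approximate smooth weights at rate $1/G$. MaxRL [10] and RL2ML [7] realize truncated series for $1/p$ and $p^{-\gamma}$. Geometric convergence for those binary targets is implicit in their formulas, and the coefficients in Corollary 2 are taken from [7]. What is added here is the reduction of all bounded rewards to a binomial count, the budget bound, the lower bounds over all rules, and the construction with the optimal constant.

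**General rewards.** Vojnovic and Yun [2] identify the large-group limit. Zhou et al. [11] read the group-centered gradient as a U-statistic, which corresponds to constant $W$ in (2). Yang et al. [12, App. C.3] give a three-action example, with groups of two, in which normalization changes the mean direction. Theorem 1 classifies the symmetric, centered rules that never change it. Its proof uses the classical correspondence between symmetric statistics and homogeneous polynomials [13]. Patel et al. [14] show that GRPO can lack a scalar objective on multi-level rewards. They restore one by normalizing each reward threshold separately, which changes the target.

**Estimation by polynomial approximation.** Mohri et al. [15] compute minimax estimators of a logarithmic reward by linear programming in the Bernstein basis. Lemma 1 is a weighted relative of a bound on the Bernstein coefficients of Chebyshev polynomials in [16, Lemma A.1], which is also proved by Cauchy's formula. The factor $\Lambda_k$ is what allows the budget to be controlled here.

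## 8 Discussion

The results separate three features of a group update.

- **Direction depends on what the normalizer sees.** A symmetric, centered rule is always aligned with the policy gradient exactly when it can weight each comparison using only the answers outside it.
- **The factor $1/v$ is unavoidable.** Every rule with a fixed budget needs a group size at least inversely proportional to the smallest variance it must serve.
- **The factor $1/\varepsilon$ comes from exact normalization.** It is the cost of keeping the advantages of every group within unit root mean square.

**Limitations.** Fidelity concerns the mean update. Nothing here shows that higher fidelity trains a better model, and no training run is reported. Beyond binary rewards, the target $\nabla J/\sqrt V$ need not be the gradient of any objective. Theorem 2 is asymptotic, and the optimal constant at fixed $v$ is not determined; Corollary 2 is the guarantee at finite sizes. The lower bounds concern fixed-size groups and do not cover unbounded sequential sampling or information carried between steps. Finally, $W$ averages over matchings. For binary rewards it is a table of $G-1$ numbers, but for general rewards it may be costly to compute. Sampling the matching preserves the mean update, while the budget is proved only for the averaged rule.

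## 9 Conclusion

The group-standard-deviation identity is the binary case of an identity over pairs of answers. The pair form holds for arbitrary rewards and describes every symmetric, centered rule that is always aligned with the policy gradient. For rewards in $[0,1]$, rules of this form attain the optimal group-size law among all rules: asymptotically $1/(8\varepsilon v)$ answers at GRPO's budget, and $(2/\pi^2)\log(1/\varepsilon)/v$ at every larger fixed budget.
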